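# The Continuous-Time Fictitious Play Property Is Undecidable in Quasi-Supermodular Games with Five Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous-time Fictitious Play converges in nondegenerate quasi-supermodular games that have diminishing returns or are of size $3\times m$ or $4\times4$. We show that these sufficient conditions cannot be completed to an effective characterization. There is a fixed number $m$ such that no algorithm decides whether a nondegenerate quasi-supermodular $5\times m$ game with integer payoffs has the Continuous-time Fictitious Play Property. Five is the smallest number of rows for which this can happen. *JEL classification:* C72, D83.

*Key words:* Fictitious Play; Learning Process; Quasi-Supermodular Games; Undecidability.

## 1 Introduction

In Brown's (1951) Fictitious Play, each player responds optimally to the time average of the opponent's past choices. A game has the *Continuous-time Fictitious Play Property* (CFPP) if, in the continuous-time version of this process (CFP), the averages approach the set of Nash equilibria along every path. Shapley's (1964) example shows that the property can fail. It holds in zero-sum games, in weighted potential games, and in generic $2\times m$ games (see Robinson, 1951, Monderer and Shapley, 1996, and Berger, 2005).

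For games with strategic complementarities, convergence was obtained by Krishna (1992) under diminishing returns and by Hahn (1999) in the $3\times3$ case. Berger (2007) showed that the ordinal notion of *quasi-supermodularity* suffices: a nondegenerate quasi-supermodular game has the CFPP if it has diminishing returns, or if its size is $3\times m$ or $4\times4$ (see also Berger, 2008). He also gave a $4\times5$ game to which his method does not apply. A general convergence proof proposed by Hahn (2008) was shown to be flawed by Berger (2009).

How far can Berger's list of sufficient conditions be extended? We prove that it can never be completed. There is a number $m$ such that **the CFPP is undecidable for nondegenerate quasi-supermodular $5\times m$ games with integer payoffs** (Theorem 14). With four rows the CFPP always holds, a fact we need in the proof and establish in an appendix. So the decision problem is trivial with four rows and unsolvable with five. The results concern CFP as defined by Berger (2007), with arbitrary initial beliefs.

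Noncomputability results are available for the replicator dynamics, where they concern reachability (Andrade et al., 2022) and the size of basins of attraction (Hirota, 2026). Our problem has two further difficulties. The CFPP quantifies over all paths, including those that encode no computation, and quasi-supermodularity restricts every payoff comparison in the game. From Blondel et al. (2001) we take the idea of reducing the *immortality* problem for Turing machines to a global convergence question. The coding of a tape by two real numbers goes back to Moore (1990). Our control over arbitrary paths rests on the improvement principles of Monderer and Sela (1997) and Berger (2007).

Section 2 fixes notation, and Section 3 extends the improvement principles. Section 4 studies a cycle in a $5\times5$ game. In Section 5 we split the columns of this game into many variants. Some variants confine every nonconvergent path to the vicinity of the cycle, and others force it to solve a prescribed recurrence. Section 6 makes this recurrence simulate a machine, and Section 7 concludes. Two combinatorial proofs are given in Appendices A and B.

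## 2 Notation and Definitions

### 2.1 Quasi-Supermodular Games

In a bimatrix game $(A,B)$, player 1 chooses a row $i$ and player 2 a column $j$. We write $i'\succ_j i$ if $a_{i'j}>a_{ij}$, and $j'\succ^i j$ if $b_{ij'}>b_{ij}$. Unit vectors are denoted by $\mathbf e_i$, and $|\cdot|$ is the $\ell_1$-norm.

**Definition 1** *A game is* nondegenerate *if no column of $A$ and no row of $B$ contains two equal entries. It is* quasi-supermodular *if, whenever $i<i'$ and $j<j'$,*
$$i'\succ_j i\ \Rightarrow\ i'\succ_{j'}i\qquad\text{and}\qquad j'\succ^i j\ \Rightarrow\ j'\succ^{i'}j .$$

A game with both properties is called an NDQSMG. Call a list of vectors a *chain* if each later vector minus each earlier one has no zero entry, and no positive entry before a negative one. Then $(A,B)$ is an NDQSMG exactly if the rows of $A$ form a chain and the columns of $B$ form a chain.

### 2.2 Fictitious Play

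Let $(i_t,j_t)_{t\ge0}$ be a path of pure profiles with finitely many switches in each bounded interval. Its *counts* and *scores* are
$$X(t)=\int_0^t\mathbf e_{i_s}\,ds,\quad Y(t)=\int_0^t\mathbf e_{j_s}\,ds,\qquad U=AY,\quad V=B^{\mathsf T}X .$$

**Definition 2** *The path is a* CFP path *if, for almost all $t\ge1$, row $i_t$ maximizes $U_i(t)$ and column $j_t$ maximizes $V_j(t)$. The game has the* CFPP *if along every CFP path the beliefs $(X(t),Y(t))/t$ approach the set of Nash equilibria.*

Play on $[0,1]$ is unrestricted, so any initial beliefs can occur. A CFP path with finitely many switches converges to a pure equilibrium.

### 2.3 Piecewise Linear Functions

A function is *PL* if it is built from finitely many rational linear forms by sums, rational multiples, maxima and minima. PL functions are positively homogeneous. By distributivity, each can be rewritten using only maxima and minima of linear forms. The number of forms needed is bounded in terms of the number of operations in the original expression.

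## 3 An Improvement Principle for Distant Switches

If a CFP path in a nondegenerate game switches from $(i,j)$ to $(i',j')$, then each player who changes strategy prefers the new one against both the old and the new strategy of the opponent (Berger, 2007, Lemmas 12 and 13). We also need to compare strategies that are played far apart in time.

**Definition 3** *A sequence of profiles $(i_k,j_k)$, in which successive terms differ in exactly one coordinate, is* admissible *if the following holds for all $k<l$. If $i_k\ne i_l$, then $i_l\succ_{j_h}i_k$ for some $h\in[k,l]$. If $j_k\neq j_l$, then $j_l\succ^{i_h}j_k$ for some $h\in[k,l]$.*

In particular, each step of an admissible sequence is an improvement for the player who moves.

**Lemma 4** *List the successive profiles of a CFP path in a nondegenerate game from time 1 on, inserting $(i',j)$ whenever both players switch from $(i,j)$ to $(i',j')$. The resulting sequence is admissible.*

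*Proof.* Give inserted profiles duration zero. Suppose $i_k\ne i_l$, and let profile $k$ end at time $s$ and profile $l$ begin at time $t$. If $s=t$, apply the lemmas just quoted. If $s<t$, then $U_{i_l}-U_{i_k}$ is nonpositive at $s$ and nonnegative at $t$. Its slope is never zero, so it is positive somewhere in between. The argument for columns is the same. □

**Proposition 5** *An NDQSMG in which one player has at most four strategies has no infinite admissible sequence. In particular, it has the CFPP.*

*Proof.* See Appendix A.

By König's lemma, the admissible sequences of any one such game have bounded length.

## 4 A Cycle in a 5×5 Game

### 4.1 The Base Path

From now on, $A$ denotes the matrix
$$A=\begin{pmatrix}0&0&0&0&0\\-1&-1&-28&25&1\\-25&3&2&28&2\\-26&-37&-148&21&145\\-167&2&1&26&150\end{pmatrix}.$$
Its rows form a chain, so the symmetric *base game* $(A,A^{\mathsf T})$ is an NDQSMG. Column $j$ gives player 1 the payoff vector $a_j$, the $j$-th column of $A$. It gives player 2 the payoff vector $b_j$, the $j$-th row of $A$.

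Consider the following counts, interpolated linearly.

| $t$ | $X^*$ | $V^*=AX^*$ | $Y^*$ | $U^*=AY^*$ |
|---|---|---|---|---|
| 21 | (4,5,6,2,4) | (0,−123,−9,−555,0) | (8,4,3,4,2) | (0,6,−66,−426,−921) |
| 24 | (4,8,6,2,4) | (0,−126,0,−666,6) | (8,4,3,4,5) | (0,9,−60,9,−471) |
| 27 | (4,8,6,5,4) | (0,−51,84,−603,84) | (8,4,3,4,8) | (0,12,−54,444,−21) |
| 30 | (4,8,6,8,4) | (0,24,168,−540,162) | (8,4,6,4,8) | (0,−72,−48,0,−18) |
| 36 | (10,8,6,8,4) | (0,18,18,−696,−840) | (8,4,12,4,8) | (0,−240,−36,−888,−12) |
| 42 | (16,8,6,8,4) | (0,12,−132,−852,−1842) | (8,10,12,4,8) | (0,−246,−18,−1110,0) |

Extend them to all $t>0$ by $(X^*,Y^*)(2t)=2(Y^*,X^*)(t)$. The table shows that this is a CFP path, which we call the *base path*. Best responses along it are unique except at switches. At each switch one player is indifferent between exactly two strategies. One *lap*, from $t=21$ to $t=84$, consists of ten runs with the profiles
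$$(2,5),(4,5),(4,3),(1,3),(1,2),(5,2),(5,4),(3,4),(3,1),(2,1).\tag{1}$$

For $X\in\mathbb R^5$ put
$$\xi=(X_1,X_3,X_4,X_5),\qquad \sigma=\sigma(\xi)=X_1/4,\qquad z=(b_5-b_1)\cdot X/2 .$$
While row 2 is played, $\xi$ is constant and $\dot z=1$. The lap starts at $z=0$ and $\xi^*=(4,6,2,4)$. Only differences of scores matter, so we identify player 1's score vectors, modulo constants, with elements of $\mathcal U=\{u\in\mathbb R^5:u_1=0\}$.

### 4.2 Formal Laps

A *formal lap* consists of an initial count $X$ with $z=0$, an initial score $u\in\mathcal U$, and ten real durations for the profiles (1). We require only that, at the end of each run, the two strategies involved in the next switch have equal scores. Write $(\xi,u)$ for the initial data and $(\xi',u')$ for the final data.

By nondegeneracy, the equations can be solved for the durations one at a time, forwards or backwards. Hence $(\xi,u)\mapsto(\xi',u')$ is a linear bijection.

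**Lemma 6** *For every pair $(\xi,\xi')$ there is exactly one formal lap. Write its scores as*
$$u=E\xi'+F_1\xi,\qquad u'=-F_2\xi'-G\xi,$$
*and let $F=F_1+F_2$. Then $E$ and $G$ are invertible,*
$$(4E+F+G/4)\,\xi^*=0,\tag{2}$$
*and $E\xi^*$, $G\xi^*$, $\mathbf e_3$ are linearly independent.*

*Proof.* Consider a formal lap with $\xi=\sigma\xi^*$, $\xi'=(4\sigma+4\nu)\xi^*$, and first duration $3\sigma+12\mu$. Player 2's five equations show that its durations are
$$\begin{aligned}&\sigma\,(3,3,3,6,6,6,6,6,12,12)\\ +\;&\mu\,(12,-6,6,2,-2,3,-3,-3,3,-12)\\ +\;&\nu\,(0,0,8,1,15,3,13,14,10,20).\end{aligned}$$
The score of the current row minus that of row 2 vanishes at the end of runs 1 and 9. During runs $2,\dots,9$ its slopes are $144,-120,28,1,3,1,3,-24$. Therefore
$$1605\mu+1093\nu=0 .$$
If $\xi=\xi'=0$, then all durations vanish and $u=0$. The space of formal laps has dimension eight, so the first assertion follows.

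If $\xi=0$ and $u=0$, then $\xi'=0$. Hence $E$ is injective, and the backward argument gives the same for $G$. The base lap has $\xi'=4\xi^*$ and $u'=4u$, which gives (2).

Finally take $\sigma=0$ and $(\mu,\nu)=(-1093,1605)$. Then $u=4\nu E\xi^*$ and $u'-4\nu U^*(21)=\nu G\xi^*$. The first two row switches give $u_4=18\mu+1184\nu$ and $u_2=u_4+1728\mu$. Adding up the payoffs over the lap gives
$$u'-4\nu U^*(21)=u+A\,(-9\mu-2\nu,\ \mu+2\nu,\ 8\mu-3\nu,\ -6\mu+11\nu,\ 6\mu-8\nu)^{\mathsf T}.$$
The entries for rows 2 and 4 are thus $(-8058,\,1880646)$ in $4\nu E\xi^*$ and $(948777,\,1332510)$ in $\nu G\xi^*$. These pairs are not proportional. □

### 4.3 Confining Nonconvergent Paths

While column $j$ is played in the base lap, player 1 uses two rows in succession. Let $P_j$ be the convex cone spanned by the values of $X^*$ at the beginning of this period, at the row switch, and at the end. The first and last of these span the two *end rays* of $P_j$.

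By the table and convexity, $j$ is the unique best response on $P_j$ away from the end rays. On each end ray exactly two columns are best responses.

**Lemma 7** *For every $j$ and $\eta>0$ there is a finite chain $H_j$ of rational vectors, containing $0$, with the following properties.*

*(i) $h\cdot X<0$ for all nonzero $h\in H_j$ and all nonzero $X\in P_j$.*

*(ii) If $X\ge0$ and $h\cdot X\le0$ for all $h\in H_j$, then $X$ is within $\eta|X|$ of $P_j$.*

*Proof.* In $P_j$, the counts of the three unused rows are in fixed proportions. Relative to these, the count of the first row used is at most its final value, and the count of the second is at least its initial value. Each of these conditions is given by inequalities $g\cdot X\le 0$ in two coordinates. One more inequality completes the description of $P_j$. For $j=1,\dots,5$ its left side is, respectively,
$$X_1+4X_2-4X_3,\quad -X_1+X_3+X_5,\quad X_1+X_3-2X_4,$$
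$$X_2+2X_3-2X_5,\quad -4X_2+4X_4+3X_5 .$$

So the nonzero entries of every defining vector $g$ change sign exactly once. Let $s$ be a $\pm1$ vector with one sign change that agrees with these signs, and choose $i$ with $g_i\ne0$. Replace $g$ by $g-\alpha\mathbf e_i+\alpha^2s$. For small $\alpha>0$ the new vector has the signs of $s$. The new vectors satisfy (i), since the nonzero points of $P_j$ are strictly positive. They satisfy (ii) by compactness.

Multiply these vectors by rapidly increasing positive factors. Starting from the list $(0)$, put each at the end if its first entry is negative, and at the front otherwise. The result is a chain. □

**Definition 8** *An* $\eta$-extension, *where $\eta<1/2$, is a $5\times m$ NDQSMG whose columns are divided into classes $1,\dots,5$, and some of whose columns are* marked, *such that:*

*(a) A column of class $j$ ranks the rows as $a_j$ does, and its payoff vector for player 2 is within $\eta$ of $b_j$.*

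*(b) If an unmarked column of class $j$ is a best response to $X$, then $X$ is within $\eta|X|$ of $P_j$.*

*(c) If row 2 is a best response to $Y$, then the marked columns have total weight at most $\eta|Y|$ in $Y$.*

By (a), replacing columns by their classes and deleting repetitions turns an admissible sequence of an extension into an admissible sequence of the base game.

**Lemma 9** *For every $\delta>0$ there is $\eta>0$ with the following property. If a CFP path of an $\eta$-extension switches infinitely often, then for every large $T$ there is $c>0$ such that*
$$|X(t)-cX^*(t/c)|\le\delta t\tag{3}$$
*for all $t\in[T,4^8T]$.*

*Proof.* We first claim the following for small $\eta$: if row 2 is a best response at a time $t_0\ge1/\eta$, then (3) holds on $[4^{-11}t_0,\,t_0/4]$ for some $c$.

Suppose not. Take counterexamples with $\eta\to0$ and rescale time so that $t_0=1$. Along a subsequence, player 1's counts converge uniformly on $[0,1]$ to some $X$ with $|X(t)|=t$. By (b) and (c), $X(t)\in\bigcup_jP_j$ for all $t$.

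Near any $t>0$, therefore, at most two classes are played by the late members of the subsequence. By Proposition 5, their numbers of switches of row or class are locally bounded. Passing to a further subsequence, the pairs (row, class) converge almost everywhere to a path with finitely many switches in each interval $[s,1]$, $s>0$.

Where this limit equals $(i,j)$, we have $X\in P_j$ and $\dot X=\mathbf e_i$. So $i$ is one of the two rows used against $j$ in (1). Since $X$ moves in coordinate directions, it meets the end rays only at isolated times.

Between such times, $X$ stays in a single $P_j$, and $j$ is the unique best response. On compact subintervals the late approximating paths use only class $j$, so their rows can only improve against $j$. The limit therefore uses the two rows in the order of (1). Consequently, between successive visits to end rays, $X$ traces a multiple of the corresponding part of $X^*$.

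During a stay in one $P_j$, three coordinates are constant, so $|X|$ grows by a factor less than 2. Hence $X(t)=cX^*(t/c)$ on $(0,1/4]$ for some $c$. This contradiction proves the claim.

Now let the path switch infinitely often. By Proposition 5, row 2 is played at arbitrarily late times $t_0$. We may assume $\delta$ small. Then the claim implies that $X_2$ increases in $[t_0/16,t_0/4]$, so row 2 is played there too. Descending in this way, we see that row 2 is played in every interval $[S,16S]$ with $S\ge1/\eta$. Apply the claim with $t_0\in[4^9T,4^{11}T]$. □

Note that $\eta$ does not depend on the size of player 1's payoffs in the extension. This allows us to use very large payoffs below.

## 5 Programming the Cycle

This section proves the following result. Throughout, $\sigma_k=\sigma(\xi_k)$.

**Theorem 10** *There is a rational $\theta>0$ with the following property. Let $f:\mathbb R^4\to\mathcal U$ and $p:\mathbb R^4\to[0,\infty)$ be PL functions such that*
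$$\sigma(\xi)=1,\ \ p(\xi)\le1\quad\Longrightarrow\quad|\xi-\xi^*|\le\theta,\ \ |f(\xi)|\le\theta.\tag{4}$$
*Consider infinite sequences with $\sigma_k>0$ that solve*
$$E\xi_{k+1}+F\xi_k+G\xi_{k-1}=f(\xi_k).\tag{5}$$
*One can compute a rational $5\times m$ NDQSMG, with $m$ bounded in terms of the number of operations defining $f$ and $p$, such that:*

*(i) If some CFP path switches infinitely often, then (5) has a solution with $p(\xi_k)\le\sigma_k$ and $3\le\sigma_{k+1}/\sigma_k\le5$.*

*(ii) If (5) has a solution with $p(\xi_k)=0$ and $|\sigma_{k+1}/\sigma_k-4|\le\theta$, then the game does not have the CFPP.*

In this section, constants in $O(\cdot)$ depend only on $A$. We make the following choices in order, taking each number sufficiently small given the earlier choices:

1. a number $\delta>0$, and then $\eta\le\delta$ as in Lemma 9;
2. chains $H_1,H_3,H_4,H_5$ from Lemma 7, with tolerance $\eta$;
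3. a number $\eta'\le\eta$, and a chain $H_2$ with tolerance $\eta'$;
4. a number $\theta\le\eta'$.

None of these depends on $f$ or $p$.

### 5.1 The Game

Let $p_0=p$, and let $p_1,\dots,p_8$ be the positive and negative parts of the four coordinates of $f$. Every vector is the sum of a weakly decreasing and a weakly increasing vector. We can therefore fix weakly decreasing $v_r^1\in\mathbb Q^5$ and weakly increasing $v_r^5\in\mathbb Q^5$, independent of $f$ and $p$, with
$$v_0^1=-v_0^5=1000\,\mathbf e_1,\qquad\sum_{r=0}^8p_r\,(v_r^1+v_r^5)=f .$$

Write each $p_r$ in terms of maxima and minima of linear forms $\ell_0=0,\ell_1,\dots,\ell_L$. For $\xi\ge0$ define the linear *thresholds*
$$z_l=\kappa\,(\ell_l(\xi)-C|\xi|).$$
Choose $C$ large, and then $\kappa>0$ small, so that $-|\xi|/100\le z_l\le-\kappa|\xi|$. For $I\subseteq\{0,\dots,L\}$ define linear forms in $X$, which we also regard as vectors:
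$$\varphi^1_I=\sum_{l\in I}2^l(z-z_l),\qquad\varphi^5_I=\sum_{l\in I}2^l(-z-z_l).$$

In the expression for $p_r$, replace $\ell_l$ by the statement "$l\notin I$", minimum by "and", and maximum by "or". Let $\chi_r(I)=1$ if the resulting statement is true and $0\in I$, and let $\chi_r(I)=0$ otherwise. Away from the thresholds, $\varphi_I^1$ is maximized by $I=\{l:z>z_l\}$. For this $I$,
$$\chi_r(I)=1\iff z_0<z<z_0+\kappa\,p_r(\xi).\tag{6}$$
The same holds for $\varphi_I^5$, with $-z$ in place of $z$.

The columns of class $j$ are the triples $(j,I,h)$ with $h\in H_j$. The set $I$ is arbitrary for $j=1,5$, and $I=\emptyset$ for $j=2,3,4$. A column is marked if $h\neq0$. Its payoff vectors are
$$a_j+\kappa^{-1}\sum_r\chi_r(I)\,v_r^j+K\,\mathbf 1_{h\ne0}\,\mathbf e_{i(j)}\qquad\text{for player 1},$$
$$b_j+\tau\varphi_I^j+\tau'h\qquad\text{for player 2}.$$
Here $i(j)$ is the best row against $a_j$, so $i(1)=1$, $i(2)=i(3)=i(4)=3$ and $i(5)=5$. The terms containing $\chi$ and $\varphi$ vanish when $I=\emptyset$. We call the term containing $K$ the *bonus*.

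**Lemma 11** *Choose $\kappa,\tau,\tau'$ small and $K$ large, in this order. Then the game is an $\eta$-extension, all $|\tau'h|\le\theta$, and the following hold.*

*(i) A column with $I\ne\emptyset$ is best within class 1 only if $z\ge-|X|/100$, and best within class 5 only if $z\le|X|/100$.*

*(ii) The best columns of classes 1 and 5 tie only if $z=O(\theta|X|)$. If both are unmarked, class 1 is better for $z<0$ and class 5 is better for $z>0$.*

*(iii) Suppose row 2 is played against classes 1 and 5 while $z$ rises from $-|X|/100$ to $|X|/100$. Then the $\chi$-terms add $\sum_rp_r(\xi)v_r^1$ to $U$ during class 1, and $\sum_rp_r(\xi)v_r^5$ during class 5. Their total contribution is $f(\xi)$.*

*Proof.* The terms added to $a_j$ preserve its ranking of the rows, since $a_1$ is decreasing and $a_5$ is increasing.

For $I\ne I'$, the form $\varphi^j_I-\varphi^j_{I'}$ is a nonzero integer multiple of $z$, up to a term that tends to zero with $\kappa$. The coefficients of $z$ have signs $(-,+,+,+,+)$. So for small $\kappa$ the $\varphi^j_I$ can be ordered as a chain. Order the columns lexicographically by $j$, $I$ and $h$. For small $\tau$ and much smaller $\tau'$ we obtain an NDQSMG satisfying condition (a) of Definition 8.

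Within a class, player 2 optimizes over $I$ and $h$ separately. This gives (i), and it gives condition (b) by Lemma 7. Row 2 never receives the bonus. If it is a best response to $Y$, comparison with rows 1, 3 and 5 bounds the marked weight by $C'|Y|/K$, where $C'$ does not depend on $K$. This gives (c).

For small $\tau$, the best score in class 5 minus the best score in class 1 differs from $2z$ by at most $|z|+2\max|\tau'h|\,|X|$. The last term can be dropped if both columns are unmarked. This proves (ii).

For small $\tau'$, the same difference has the sign of $z$ whenever $|z|\ge\kappa|\xi|$. The interval in (6) lies between the smallest and the largest threshold. It is therefore traversed in class 1, in time $\kappa p_r(\xi)$, and its mirror image is traversed in class 5. This proves (iii). □

### 5.2 Proof of Theorem 10

The requirements on $C,\kappa,\tau,\tau',K$ are explicit rational bounds, so the game is computable. Its number of columns depends only on $L$.

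**Part (i).** Take a path with infinitely many switches. Consider a late window $[T,4^8T]$ as in Lemma 9, rescaled so that $T=1$, and compare the path with the rescaled base path in (3).

By (3) and Definition 8(a), the class played is the base path's column, except within $O(\delta)$ of its column switches. There only the two classes concerned can occur. Also by (3), each base row is actually played within $O(\delta)$ of every time at which the base path plays it.

*Step 1: Passing from class 1 to class 5.* Let the comparison path switch from column 1 to column 5 at time $21s$. Our path plays row 2 against class 1 near time $19s$, and against class 5 near time $23s$. Only these two classes occur in between.

Within these classes, improvement steps that leave row 2 lead to $(1,1)$, or to $(i,5)$ with $i>2$. From there no sequence of improvement steps returns to row 2. Hence row 2 is played throughout. Call $[20s,22s]$ a *passage*. Lemma 11(iii) applies to each passage, and outside passages only columns with $I=\emptyset$ are played.

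We have $U_2-U_1\le0$ when row 1 is played near time $9s$. From then until the passage, this difference has slope at most 25. During the class 1 part of the passage, it falls by at least $1000\,p(\xi)$. Since row 2 remains a best response and $\sigma(\xi)=s+O(\delta)$, we obtain $p(\xi)\le\sigma(\xi)$. By (4), every late passage satisfies
$$|\xi-\sigma\xi^*|\le\theta\sigma,\qquad|f(\xi)|\le\theta\sigma.\tag{7}$$

*Step 2: The path follows (1).* Let $N(t)$ be the accumulated bonus. It is nondecreasing, and $N_2=N_4=0$. Let $D$ be $U$ minus the score on the comparison path. Outside passages, (7) gives
$$D(t)=\text{constant vector}+N(t)+O(\delta).$$

The base switches $3\to2$, $4\to1$ and $1\to5$ of player 1 occur in classes 1, 3 and 2. In each case the bonus goes to neither of the two rows. Both rows are played near such a switch, so their entries of $D$ differ by $O(\delta)$ there.

Compare these switches in the first and last complete laps of the window. We find, in turn, that $N_3$, $N_1$ and $N_5$ increase by only $O(\delta)$ over the intervening laps. On those laps $D$ is therefore constant up to $O(\delta)$, outside passages. The five row switches then show that all its entries agree up to $O(\delta)$.

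Thus the row played is also that of the base path, except near row switches, where only the two rows concerned can occur. Near any switch the opponent's row or class is constant, so Lemma 4 permits only one change. Since $T$ was arbitrary, the pairs (row, class) eventually follow (1) cyclically.

*Step 3: No marked column is played.* Let lap $k$ start at the $k$-th of the late switches from class 1 to class 5, and let $\xi_k$ be the value of $\xi$ there. For bookkeeping, treat the $\chi$-terms of the passage as a jump $f(\xi_k)$ of $U$ at this instant. This does not change the scores at row switches. By Lemma 11, player 2's equations for a formal lap hold up to $O(\theta\sigma_k)$.

By Definition 8(c), an unmarked column of class 2 is played in every late lap. At that moment the proportions $X_3:X_2:X_4$ are within $O(\eta')$ of $6:8:8$. Together with (7) for $\xi_k$ and $\xi_{k+1}$, this places $X$ within $O(\eta'\sigma_k)$ of $\sigma_k$ times its base value at all five row switches. Player 2's equations give the same at the five class switches.

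So whenever class $j$ is played, $X$ is within $O(\eta'|X|)$ of $P_j$. We chose $\eta'$ after $H_j$ for $j\ne2$. Lemma 7(i) therefore excludes marked columns outside class 2.

The remaining bonus in lap $k$ is some $n_k\mathbf e_3$, collected in runs 5 and 6. Row 3 takes part in no earlier switch of the lap, so the lap equations are unchanged if we add this bonus to the initial score instead. Applying Lemma 6 to laps $k-1$ and $k$ gives
$$E\xi_{k+1}+F\xi_k+G\xi_{k-1}=f(\xi_k)+n_k\mathbf e_3+O(\theta\sigma_k).$$
By (2) and (7),
$$(\sigma_{k+1}-4\sigma_k)E\xi^*+(\sigma_{k-1}-\sigma_k/4)G\xi^*-n_k\mathbf e_3=O(\theta\sigma_k).$$
The three vectors are independent, so $\sigma_{k+1}=4\sigma_k+O(\theta\sigma_k)$. A formal lap depends linearly on $(\xi,\xi')$. Hence throughout lap $k$, $X$ is within $O(\theta\sigma_k)$ of its position on $\sigma_k$ times the base lap. We chose $\theta$ after $H_2$, so marked columns of class 2 are excluded as well.

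With no marked columns, all lap equations hold exactly and $n_k=0$. This gives (5), and the required bounds have already been shown.

**Part (ii).** Take the formal laps determined by the pairs $(\xi_k,\xi_{k+1})$. By (4) and the assumption on the ratios, lap $k$ is within $O(\theta\sigma_k)$ of $\sigma_k$ times the base lap. Its durations are therefore positive. By (5), player 1's scores jump by $f(\xi_k)$ between laps.

Play these laps in succession, using within each class $h=0$ and the optimal set $I$. Lemma 7(i) shows that $h=0$ is optimal, and Lemma 11 shows that the passages supply exactly the required jumps. Since $p(\xi_k)=0$, all partial sums of the $\chi$-terms are $O(\theta\sigma_k)$.

Away from the ten switches, the prescribed rows and classes are optimal because they are strictly optimal on the base path. Near a switch they are optimal because the two competitors tie exactly at the switch and their difference has the correct slope.

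Start at the first switch from row 2 to row 4. We need a count $Y$ that produces the prescribed score there and satisfies $|Y|=|X|$. The matrix $A$ has rank four, and its kernel is spanned by the positive vector
$$(828332,\ 1212206,\ 421792,\ 521515,\ 812839).$$
So $Y\mapsto(AY,\sum_jY_j)$ is a bijection from $\mathbb R^5$ to $\mathcal U\times\mathbb R$. The solution is close to a multiple of $Y^*(24)$, and hence positive. Put it on the columns $(j,\emptyset,0)$ and rescale the starting time to 1.

This gives a CFP path. At every switch from row 2 to row 4, row 3 has weight close to $1/4$, and its expected payoff is about $69/24$ below the maximum. The beliefs therefore do not approach the set of equilibria. □

## 6 Undecidability of the CFPP

We use Turing machines whose instructions have one of two forms: "in state $s$, move left (or right) and enter state $t$", and "in state $s$, reading $a$, write $a'$ and enter state $t$". A configuration consists of a state and an arbitrary two-sided infinite tape. A machine is *reversible* if each configuration has at most one successor and at most one predecessor. It is *immortal* if some configuration starts an infinite computation. Kari and Ollinger (2008) proved that *immortality is undecidable for reversible Turing machines.*

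**Definition 12** *A* box system *is a finite directed graph without loops or parallel edges. Each edge $e$ carries a closed rational box $D_e\subset\mathbb R^3$ and an invertible rational affine map $\Phi_e$ with diagonal linear part. The boxes $D_e$ of the edges leaving a vertex are pairwise disjoint, and so are the boxes $\Phi_eD_e$ of the edges entering a vertex.*

*An* $r$-orbit *is an infinite walk $e_0,e_1,\dots$ together with points $v_k$ such that $v_k$ is within distance $r$ of $D_{e_k}$ and $v_{k+1}=\Phi_{e_k}v_k$.*

**Lemma 13** *Fix $\gamma>0$. From a reversible Turing machine one can compute a box system and a rational $r>0$ with the following properties. The size of the graph is bounded in terms of $\gamma$ alone, and all linear parts are within $\gamma$ of the identity. If the machine is immortal, there is a $0$-orbit. If there is an $r$-orbit, the machine is immortal.*

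*Proof.* See Appendix B.

**Theorem 14** *There is a number $m$ such that no algorithm decides whether a $5\times m$ NDQSMG with integer payoffs has the CFPP.*

*More precisely, from a reversible Turing machine one can compute such a game. If the machine is immortal, the game does not have the CFPP. Otherwise every CFP path is eventually constant.*

*Proof.* We construct $f$ and $p$ for Theorem 10.

*Constants.* Choose a nonzero rational linear form $\pi$ on $\mathcal U$ that vanishes on $E\xi^*$ and $G\xi^*$. Since $E$ and $G$ are invertible, there is a rational vector $q$ with $\sigma(q)=0$, $\pi Eq\ne0$ and $\pi Gq\ne0$.

Choose a rational $\rho$ so close to 4 that $|\rho-4|\le\theta$ and $|(\rho E+F+G/\rho)\xi^*|<\theta/2$. Avoiding finitely many values, we can also arrange that
$$M=\rho^{-2}E^{-1}G$$
has no eigenvalue of modulus one, and that $\alpha=\rho\,\pi Eq$ and $\alpha'=\rho^{-1}\pi Gq$ satisfy $\alpha\neq\pm\alpha'$.

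There is $\gamma_0>0$ such that
$$\Delta_k=M_k\Delta_{k-1},\quad\|M_k-M\|\le\gamma_0,\quad\sup_k|\Delta_k|<\infty\quad\Longrightarrow\quad\Delta_k\to0.\tag{8}$$
To see this, take norms on the stable and unstable subspaces of $M$ in which $M$ and $M^{-1}$, respectively, contract by a factor $\lambda<1$. Use the maximum of the two norms, and let $R=\limsup\|\Delta_k\|$. Estimating the stable component forwards and the unstable component backwards gives $R\le(\lambda+O(\gamma_0))R$. So $R=0$ if $\gamma_0$ is small.

Fix $\gamma$ much smaller than $\gamma_0$. All choices so far are independent of the machine. Now apply Lemma 13. Assign rational numbers $c_s$ to the vertices so that
$$\alpha(c_s-c_t)+\alpha'(c_{s'}-c_{t'})=0\quad\text{only if}\quad s=t\text{ and }s'=t'.\tag{9}$$
This excludes finitely many proper hyperplanes, because $\alpha$, $\alpha'$ and $\alpha\pm\alpha'$ are nonzero.

*The functions $f$ and $p$.* Let $\varepsilon>0$ be a small rational. From here on, constants in $O(\cdot)$ may depend on the box system. They are computable, so a sufficiently small $\varepsilon$ is computable too.

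For each vertex $s$, parametrize the hyperplane $\sigma=1$ by
$$\Psi_s(v)=\xi^*+\varepsilon c_sq+\varepsilon^2(0,v),\qquad v\in\mathbb R^3 .$$
For an edge $e$ from $s$ to $t$, let $T_e$ be the linear map with $T_e\Psi_s(v)=\rho\,\Psi_t(\Phi_ev)$. On the subspace $\sigma=0$ it is $\rho$ times the linear part of $\Phi_e$, and $T_e\xi^*=\rho\xi^*+O(\varepsilon)$.

For edges $d$ entering $s$ and $e$ leaving $s$, put $Z_{de}=\Psi_s(\Phi_dD_d\cap D_e)$. Discard the empty sets. We may assume that some remain, as otherwise the machine is not immortal. For small $\varepsilon$ the $Z_{de}$ are pairwise disjoint boxes. Enlarge them slightly in all directions to pairwise disjoint closed boxes $Z^+_{de}$, such that $\Psi_s^{-1}Z^+_{de}$ lies within distance $r$ of $D_e$.

On the hyperplane $\sigma=1$, let $p$ be a multiple of the distance to $\bigcup Z_{de}$, so large that $p\le1$ only on $\bigcup Z^+_{de}$. Let $f$ satisfy
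$$f(\xi)=(ET_e+F+GT_d^{-1})\,\xi\qquad\text{on }Z^+_{de}.\tag{10}$$
To obtain such an $f$, add a large multiple of the distance to $Z_{de}^+$ to each coordinate of the right side, and take the minimum over all pairs $(d,e)$.

Extended homogeneously, $f$ and $p$ are PL, with a number of operations bounded independently of the machine. On $Z^+_{de}$ we have $\xi=\xi^*+O(\varepsilon)$ and $f(\xi)=(\rho E+F+G/\rho)\xi^*+O(\varepsilon)$. So (4) holds, and Theorem 10 supplies a game.

*Suppose the machine is immortal.* Take a $0$-orbit, and let $s_k$ be the initial vertex of $e_k$. For $k\ge1$ put $\xi_k=\rho^k\Psi_{s_k}(v_k)$. Then $\xi_k/\sigma_k\in Z_{e_{k-1}e_k}$ and $\xi_{k+1}=T_{e_k}\xi_k$. By (10), this sequence solves (5), and $p(\xi_k)=0$. By Theorem 10(ii), the game does not have the CFPP.

*Suppose some CFP path switches infinitely often.* Theorem 10(i) gives a solution $\xi_k=\sigma_k\Psi_{s_k}(v_k)$ with $\xi_k/\sigma_k\in Z^+_{d_ke_k}$. By (5) and (10),
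$$E(\xi_{k+1}-T_{e_k}\xi_k)+G(\xi_{k-1}-T_{d_k}^{-1}\xi_k)=0.\tag{11}$$
Dividing by $\sigma_k$ gives
$$(\sigma_{k+1}/\sigma_k-\rho)E\xi^*+(\sigma_{k-1}/\sigma_k-\rho^{-1})G\xi^*=O(\varepsilon).$$
By Lemma 6, both coefficients are $O(\varepsilon)$.

Let $s_k^+$ be the final vertex of $e_k$, and $s_k^-$ the initial vertex of $d_k$. Apply $\pi$ to (11) and divide by $\varepsilon\sigma_k$. This gives
$$\alpha\,(c_{s_{k+1}}-c_{s_k^+})+\alpha'(c_{s_{k-1}}-c_{s_k^-})=O(\varepsilon).$$
For small $\varepsilon$, (9) forces $s_{k+1}=s_k^+$ and $s_{k-1}=s_k^-$. There are no parallel edges, so $d_k=e_{k-1}$.

Put $\Delta_k=(\xi_{k+1}-T_{e_k}\xi_k)/\sigma_k$. This sequence is bounded, and (11) becomes
$$\Delta_k=\frac{\sigma_{k-1}}{\sigma_k}\,E^{-1}G\,T_{e_{k-1}}^{-1}\,\Delta_{k-1}.$$
By the choice of $\gamma$ and $\varepsilon$, the matrix here is within $\gamma_0$ of $M$. By (8), $\Delta_k\to0$. Hence $\sigma_{k+1}/\sigma_k\to\rho$ and $v_{k+1}-\Phi_{e_k}v_k\to0$.

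By compactness, some sequence of shifts of $(e_k,v_k)_k$, with shift lengths tending to infinity, converges termwise. Its limit is an $r$-orbit. So the machine is immortal.

Finally, the number of columns is at most some $m$ independent of the machine. To reach exactly $m$, append copies of the last column whose payoffs to player 2 are lowered by large, distinct constants. They are never best responses, and the game remains an NDQSMG. Clearing denominators makes the payoffs integers. □

## 7 Discussion

Theorem 14 limits every possible extension of Berger's convergence theorems. Any algorithmically checkable sufficient condition for the CFPP, whether ordinal or cardinal, misses some $5\times m$ NDQSMG that has the property. By Proposition 5, the number five cannot be lowered.

Nonconvergence cannot always be certified either. By compactness, a machine that is not immortal halts within a uniform number of steps, so such machines are recursively enumerable. The immortal ones are therefore not, and neither are the integer $5\times m$ NDQSMGs without the CFPP.

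The usual certificate of nonconvergence is a Shapley polygon, that is, a closed belief path with finitely many switches per turn that is not contained in the equilibrium set. For a given finite sequence of profiles, its existence is a first-order question about real numbers, and hence decidable. It follows that some $5\times m$ NDQSMG fails the CFPP without having any Shapley polygon.

We have made no attempt to keep $m$ small. The construction uses the freedom in payoff magnitudes that an ordinal condition leaves, and it does not yield supermodular games. We also make no claim about the discrete-time process.

## A Proof of Proposition 5

Exchanging the players and appending dominated rows if necessary, assume that there are four rows. Suppose there is an infinite admissible sequence. Delete an initial part so that every column that occurs does so infinitely often, and discard the other columns.

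For columns $j<j'$, admissibility shows that each is preferred to the other in some row. By quasi-supermodularity,
$$j\succ^1j'\quad\text{and}\quad j'\succ^4j.\tag{A.1}$$
Call a column $j$ *high* if $3\succ_j2$, and *low* otherwise. Low columns precede high ones. So for a low column $c$ and a high column $h$,
$$c\succ^3h\ \Longrightarrow\ c\succ^2h.\tag{A.2}$$

A *stay* is a maximal block of the sequence within one row. Its columns improve successively in that row, so it is finite. By (A.1), the columns increase during a stay in row 4 and decrease during a stay in row 1.

Let a stay in row $a\in\{1,4\}$ be entered from row $i$ and left to row $i'$. Quasi-supermodularity gives $i'\succ_j a\succ_j i$ at every column $j$ of the stay. In particular $i\ne i'$. Thus a maximal block outside rows 2 and 3 consists of one or two stays. If there are two, then at their shared column the four rows involved improve in the order in which they are played.

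Each such block therefore leads from row 2 to row 3, or from row 3 to row 2. Call it a *rising* or *falling crossing*, respectively. A direct step between rows 2 and 3 also counts as a crossing. Rising and falling crossings alternate.

If a crossing is direct or consists of one stay, all its columns are high when it is rising, and low when it is falling. If it consists of two stays, the same holds for the shared column.

Row 4 cannot occur in crossings of both kinds. That would give $4\succ3$ at a low column and $3\succ4$ at a high one, contradicting quasi-supermodularity. The same argument with rows 1 and 2 applies to row 1. Reversing the order of both players' strategies exchanges rows 1 and 4, and exchanges rising and falling crossings. Three cases remain.

**Case 1: row 4 is in no falling crossing, and row 1 in no rising one.** Let $c_n$ be the last column of crossing $n$. We claim that $c_{n+1}$ is preferred to $c_n$ in the row played between the two crossings. By (A.2), this gives $c_{n+1}\succ^2c_n$ for all $n$, which is impossible.

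By symmetry, let crossing $n$ be falling. The claim is clear if crossing $n+1$ is direct. Otherwise it passes through row 4. Between the previous play of row 3 and the entry to row 4, there must be a column $h$ with $4\succ_h3$. Since $3\succ_{c_{n+1}}4$, we have $h>c_{n+1}$. So $h$ is high and belongs to the intervening stay in row 2, whence $h\succ^2c_n$.

From there to the end of crossing $n+1$, only rows 2 and 4 occur. Admissibility and (A.1) give $c_{n+1}\succ^2h$, which proves the claim.

**Case 2: row 4 is in no rising crossing, and row 1 in no falling one.** Let $c_n$ be the first column of crossing $n$. We prove the same claim. By symmetry, let crossing $n$ be rising. The claim is clear if this crossing is direct.

Otherwise it passes through row 1. Between the exit from row 1 and the next play of row 2, there must be a column $h$ with $2\succ_h1$. Then $h>c_n$, so $h$ is high and belongs to the intervening stay in row 3. From the start of crossing $n$ to that point, only rows 1 and 3 occur. Admissibility and (A.1) give $h\succ^3c_n$. Within the stay, $c_{n+1}\succ^3h$.

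**Case 3: all rising crossings are direct.** Let $h$ and $h'$ be the columns of two successive rising crossings. It suffices to find a low column $c$ with $c\succ^3h$ and $h'\succ^2c$. Then $h'\succ^2h$ by (A.2), which cannot continue forever.

Suppose first that the rows of the intervening falling crossing are not $3,1,4,2$, in this order. Then there is a step from $\{3,4\}$ to $\{1,2\}$ at a low column $c$. Only rows 3 and 4 occur between $(3,h)$ and this step, and only rows 1 and 2 occur between it and $(2,h')$. Admissibility and (A.1) give both required comparisons.

For the order $3,1,4,2$, let $c$ be the column shared by rows 1 and 4, so that $2\succ_c4\succ_c1\succ_c3$. By admissibility, the preceding stay in row 3 contains a column $l$ with $1\succ_l2$. Then $l<c$. Only rows 3 and 1 occur between $(3,l)$ and $(1,c)$, so $c\succ^3l\succ^3h$.

Likewise, the following stay in row 2 contains a column $l'$ with $3\succ_{l'}4$. Then $l'<c$. Only rows 4 and 2 occur between $(4,c)$ and $(2,l')$, so $h'\succ^2l'\succ^2c$. □

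## B Proof of Lemma 13

We compile the machine into a word over a fixed alphabet, run this word on a fixed interpreter, and encode the interpreter by boxes. The first step follows the idea of generating reversible machines by finitely many elementary ones (Barbieri et al., 2016).

**Step 1: A fixed set of gates.** Consider a three-bit register together with a binary tape indexed by $\mathbb Z$. A *gate* is one of the following:

- a partial injection of the four bits formed by the register and cell 0;
- a shift of the tape by one cell, left or right, performed if the register lies in a specified set, with no action otherwise.

The set $\Gamma$ of gates is finite. A word $w$ over $\Gamma$ defines a partial map by composition.

Any partial injection $g$ on the values of finitely many cells and two register bits is realized by a word, with the third register bit equal to 0 before and after. To see this, send $(x,0)$ to $(g(x),0)$ where $g$ is defined, and to $(x,1)$ elsewhere. Extend this to an even permutation. Every even permutation of $\{0,1\}^n$ is a product of permutations acting on at most three bits (Shende et al., 2003). Each factor is carried out by shifting and swapping its bits into the register, acting there, and undoing the shifts and swaps. Before and after the product, use the partial identity that requires the third bit to be 0.

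Code the states and symbols of the machine by distinct blocks of equal length. Represent a configuration by inserting the state block before the scanned symbol, starting at cell 0, with register $000$. One step of the machine is performed as follows.

1. Rewrite the state block and its two neighbors according to the instruction, and record the direction of motion (left, right or none) in two register bits. By reversibility this is a partial injection. It is undefined on invalid blocks or if the register is not $000$.
2. Use conditional shifts to return the state block to cell 0.
3. Erase the direction from the register. This is a partial injection, because in a reversible machine the new state determines the direction.

We obtain a computable word $w$ whose partial map has an infinite orbit if and only if the machine is immortal. For the "only if" part, invalid blocks that are never inspected can be replaced by valid ones.

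**Step 2: A fixed interpreter.** Represent a tape with a head by two stacks, holding the symbols to the left and to the right of the head. We use a finite control graph in which each edge replaces a specified prefix of each stack by another. We require that the prefix pairs read by the edges leaving a vertex be mutually exclusive, and likewise the prefix pairs written by the edges entering a vertex.

The alphabet is $\Gamma\cup\{0,1,\#,*\}$. The intended tape is
$$\cdots x_{-2}\,x_{-1}\ \#\,w\,\#\ x_0\,x_1\cdots,$$
and the register is kept in the control.

A *walk* moves the head from one delimiter ($\#$ or $*$) across letters of $\Gamma$ to the next delimiter. It uses one vertex, with one loop for each letter. The exit edges are distinguished from the loops by the delimiter ahead of the head, and the entry edges by the delimiter behind it. Walks thus satisfy both requirements.

For each register value there is a main vertex. If the next letter is a gate $g$, the interpreter stores $g$ in the control and replaces it by $*$. It then applies $g$:

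- For a partial injection, it walks to the right $\#$ and updates the register and $x_0$.
- For a shift whose condition holds, it walks to one $\#$, removes the bit beyond it, carries that bit to the other $\#$, and inserts it beyond that one.

It halts if the gate is undefined or the required symbol is not a bit. Otherwise it walks back to $*$, restores $g$, moves past it, and enters the main vertex for the new register value.

If the next letter at a main vertex is $\#$, the interpreter walks back to the left $\#$. It then re-enters the main vertex along a *check edge*. This edge requires that the left stack begin with $\#$ and the right stack with $w\#$, and it leaves both unchanged.

The edges entering a main vertex are distinguished by the top of the left stack. Where control paths merge during a gate, they are distinguished by the bit just written, since gates are injective. So both exclusiveness requirements hold.

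The graph does not depend on $w$, which appears only in the prefixes of the check edges. After a check edge, the interpreter either halts or applies $w$ once and reaches another check edge within a computable number $S$ of steps. Hence some computation uses check edges infinitely often if and only if the machine is immortal.

**Step 3: Boxes.** Number the alphabet $0,\dots,k-1$. Choose a rational $\lambda\in(1,1+\gamma)$ and a power $\beta$ of $\lambda$ with $\beta\ge2k$. Put $\psi_a(x)=(2a+x)/\beta$. For a word $u=a_1\cdots a_n$, put $\psi_u=\psi_{a_1}\circ\cdots\circ\psi_{a_n}$.

To an edge that replaces the prefixes $(u_1,u_2)$ by $(u_1',u_2')$, assign the box
$$\psi_{u_1}[0,1]\times\psi_{u_2}[0,1]\times[0,1].$$
Its map acts on coordinate $i=1,2$ as $\psi_{u_i'}\circ\psi_{u_i}^{-1}$. The third coordinate is a timer. Check edges divide it by $\beta$, and all other edges add $1/(2S)$ to it. Exclusive prefixes give disjoint boxes.

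If the machine is immortal, take an infinite computation starting just after a check edge, with the timer at 0. Code each stack $a_1a_2\cdots$ by $\lim_n\psi_{a_1\cdots a_n}(0)$. The timer stays in $[0,1]$, so we obtain a $0$-orbit.

For the converse, let $J=[-1/3,4/3]$. The intervals $\psi_aJ$ are disjoint subsets of $J$. Assign to each real $x$ a finite or infinite word. If $x\in\psi_aJ$, it is $a$ followed by the word of $\psi_a^{-1}x$. If there is no such $a$, it is empty.

Let $r=\beta^{-n}/3$, where $n$ bounds the lengths of all prefixes. A point within $r$ of $\psi_u[0,1]$ has the form $\psi_u(x)$ with $x\in J$. Its word is $u$ followed by the word of $x$, and the word of $\psi_{u'}(x)$ is $u'$ followed by the word of $x$. So an $r$-orbit yields an infinite computation of the interpreter, after extending finite initial stacks arbitrarily. The timer is bounded along the orbit, so check edges occur infinitely often. The machine is therefore immortal.

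Finally, each linear part is diagonal, and its entries are powers of $\lambda$ whose exponents do not depend on $w$. Subdivide every edge into a path of a fixed length, at least three. Factor its map along this path into maps with diagonal entries in $\{\lambda^{-1},1,\lambda\}$, and use the successive images of its box as the new boxes. This removes loops and parallel edges, preserves both implications, and gives the required box system. □
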